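# Sharp Oracle Inequalities and Minimax Bounds for Lasso-TD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction error of Lasso-TD along a trajectory of length $n$, with bounded rewards, $d$ bounded features, and discount factor $\gamma$. We improve both oracle inequalities of Ghavamzadeh et al. (2011) under their assumptions, changing only the regularization parameter. The factor multiplying the approximation error drops from $(1-\gamma)^{-1}$ to $(1-\gamma^2)^{-1/2}$, which is the best possible for this algorithm. At a fixed confidence level and for $n\ge(1-\gamma)^{-1}$, the dependence of the estimation error on $\gamma$ drops from $(1-\gamma)^{-3/2}$ to $(1-\gamma)^{-3/4}$ in the $\ell_1$ bound. Under the compatibility condition, it drops from $(1-\gamma)^{-2}$ to $(1-\gamma)^{-3/2}$ in the sparsity bound. We then prove a lower bound for all estimators. For $s$-sparse value functions and well-conditioned features, it shows that Lasso-TD is asymptotically minimax, including the constant, when $s$, $d/s$, and $(1-\gamma)n/(s^2\log d)$ grow.

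## 1. Introduction

Lasso-TD estimates the value function of a policy when there may be more features than samples. It replaces the orthogonal projection of least-squares temporal difference learning (LSTD) with an $\ell_1$-penalized one. The resulting fixed point is the one sought by LARS-TD (Kolter & Ng, 2009) and LC-TD (Johns et al., 2010).

Ghavamzadeh, Lazaric, Munos, and Hoffman (2011) analyzed this method in the Markov design setting, where the error is measured at the visited states. Their main theorem states that, with probability $1-\delta$, for every $s$-sparse $\alpha$ whose support has compatibility constant $\psi>0$,

$$\|v-f_{\tilde\alpha}\|_n\le\frac1{1-\gamma}\Big[\|v-f_\alpha\|_n+\frac{12\gamma V_{\max}L\sqrt s}{\psi}\Big(\sqrt{\frac{2\log(2d/\delta)}n}+\frac1{2n}\Big)\Big].\tag{1}$$

Since $V_{\max}=R_{\max}/(1-\gamma)$, the estimation error is of order $(1-\gamma)^{-2}$.

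To our knowledge, Eq. 1 is still the best bound in this setting. Geist et al. (2012) and Pires & Szepesvári (2012) bound the residual of the LSTD linear system for other penalized estimators. Duan & Wainwright (2022) obtain minimax rates for kernel methods on mixing chains. Hao et al. (2021) and Zhao et al. (2026) study off-policy evaluation with sparse transition models and sparse additive Q-functions, respectively. Hao et al. also point out that the analysis of Lasso-TD came with no minimax lower bound. In regression, by contrast, the rate $\sqrt{s\log(d/s)/n}$ and its constant are well understood (Donoho & Johnstone, 1994; Su & Candès, 2016; Bellec et al., 2018; Bellec, 2018).

In this paper, we show that both terms of Eq. 1 can be reduced by a factor of order $\sqrt{1-\gamma}$ once $(1-\gamma)n\ge\log(2/\delta)$. No stationarity or mixing is required. For fixed $\gamma$, we also replace $\log d$ with $\log(d/s)$. Finally, we identify

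$$\rho_*=\frac{\gamma R_{\max}}{(1-\gamma)\sqrt{1-\gamma^2}}\sqrt{\frac{2s\log(d/s)}n}\tag{2}$$

as the asymptotic minimax error for $s$-sparse value functions, and show that Lasso-TD, tuned with $s$, attains it. This last result holds uniformly in $\gamma$. It requires a restricted eigenvalue close to the bound $L$ on the features, and large values of $s$, $d/s$, and $(1-\gamma)n/(s^2\log d)$.

## 2. Preliminaries

We consider a Markov chain with kernel $P$, reward function $|R|\le R_{\max}$, and discount factor $\gamma\in(0,1)$. Its value function $V$ is the bounded solution of $V=R+\gamma PV$, and $|V|\le V_{\max}$. We observe a trajectory $X_1,\dots,X_n$ with an arbitrary initial distribution, and set $v_t=V(X_t)$ and $r_t=R(X_t)$. We write $\mathbb E_t$ for the expectation given $X_1,\dots,X_t$.

The features $\varphi_1,\dots,\varphi_d$ are bounded by $L$, and $f_\alpha=\sum_j\alpha_j\varphi_j$. Functions are identified with their vectors of values along the trajectory. We use the inner product $\langle x,y\rangle_n=\frac1n\sum_tx_ty_t$ and its norm $\|\cdot\|_n$. Throughout,

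$$N=(1-\gamma)n,\qquad B=\gamma V_{\max},\qquad\sigma=\frac{\gamma R_{\max}}{\sqrt{1-\gamma^2}}.$$

For $S\subseteq\{1,\dots,d\}$, the vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. The compatibility constant (van de Geer & Bühlmann, 2009) and the restricted eigenvalue (in the form used by Bellec et al., 2018) are

$$\psi(K,S)=\inf_{\substack{\|u_{S^c}\|_1\le K\|u_S\|_1\\u\ne0}}\frac{\sqrt{|S|}\,\|f_u\|_n}{\|u_S\|_1},\qquad\kappa(K,s)=\inf_{\substack{\|u\|_1\le K\sqrt s\|u\|_2\\u\ne0}}\frac{\|f_u\|_n}{\|u\|_2}.$$

The constant in Eq. 1 is $\psi(3,S)$, with $S$ the support of $\alpha$. Both quantities are random. Our upper bounds use their realized values and are vacuous when these vanish.

## 3. Lasso-TD

The pathwise Bellman operator is given by $(\widehat{\mathcal T}y)_t=r_t+\gamma y_{t+1}$, with $y_{n+1}=0$. It is a $\gamma$-contraction in $\|\cdot\|_n$. A Lasso-TD solution with parameter $\lambda$ is any $\tilde\alpha$ such that

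$$\tilde\alpha\in\arg\min_\alpha\ \|\widehat{\mathcal T}f_{\tilde\alpha}-f_\alpha\|_n^2+\lambda\|\alpha\|_1.\tag{3}$$

A solution always exists, and the vector $f_{\tilde\alpha}$ is unique (Ghavamzadeh et al., 2011, Section 3).

We define the noise as $\xi=\widehat{\mathcal T}v-v$. For $t<n$, $\xi_t=\gamma(v_{t+1}-\mathbb E_tv_{t+1})$ is a martingale difference. The last component satisfies $|\xi_n|\le B$.

For LSTD, the factor $(1-\gamma^2)^{-1/2}$ follows from the Pythagorean theorem (see Lazaric et al., 2010), which does not apply to a penalized projection. We recover it by carrying the three-point argument of Koltchinskii et al. (2011) over to the fixed point.

**Lemma 1.** *Let $\alpha\in\mathbb R^d$, $\Delta=\tilde\alpha-\alpha$, and*

$$\Gamma=\langle\xi,f_\Delta\rangle_n+\tfrac\lambda2\big(\|\alpha\|_1-\|\tilde\alpha\|_1\big).$$

*If $\Gamma\le c_1\|f_\Delta\|_n+c_2$ for some $c_1,c_2\ge0$, then*

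$$\|v-f_{\tilde\alpha}\|_n\le\sqrt{\frac{\|v-f_\alpha\|_n^2+2c_2}{1-\gamma^2}}+\frac{c_1}{1-\gamma}.$$

*Proof.* Let $x=\|f_{\tilde\alpha}-v\|_n$, $y=\|f_\Delta\|_n$, and $z=\|f_\alpha-v\|_n$. The subgradient condition for Eq. 3 gives

$$\langle f_{\tilde\alpha}-\widehat{\mathcal T}f_{\tilde\alpha},f_\Delta\rangle_n\le\tfrac\lambda2\big(\|\alpha\|_1-\|\tilde\alpha\|_1\big).$$

We have $f_{\tilde\alpha}-\widehat{\mathcal T}f_{\tilde\alpha}=(f_{\tilde\alpha}-v)-(\widehat{\mathcal T}f_{\tilde\alpha}-\widehat{\mathcal T}v)-\xi$. The contraction property then yields

$$\tfrac12(x^2+y^2-z^2)=\langle f_{\tilde\alpha}-v,f_\Delta\rangle_n\le\gamma xy+\Gamma\le(\gamma x+c_1)y+c_2.$$

Maximizing over $y$, we obtain $x^2\le z^2+2c_2+(\gamma x+c_1)^2$.

Let $x_0=\sqrt{(z^2+2c_2)/(1-\gamma^2)}$, so that $z^2+2c_2+(\gamma x_0)^2=x_0^2$. If $x\le x_0$, we are done. Otherwise, the triangle inequality in $\mathbb R^2$ gives $x\le x_0+\gamma(x-x_0)+c_1$, which is the claim. ∎

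## 4. Markov Design Bounds

Our bounds depend on a confidence level $\delta\in(0,1)$ and a real parameter $k\ge1$, both fixed in advance. Define

$$\tau=\frac{\sigma L}{\sqrt n}\Big(1+10\sqrt{\frac{\log(2/\delta)}N}\Big),\qquad\tau_j=\tau\sqrt{2\log\Big(2+\frac{16j}{\delta k}\Big)},\qquad\eta=2B\sqrt{\frac{k-1}n}.$$

The simplest choice is $k=1$, for which $\eta=0$. A larger $k$ reduces the logarithm at the price of $\eta$.

### 4.1. $\ell_1$-Oracle Inequality

**Theorem 1.** *Let $\lambda\ge2\tau_d$. With probability at least $1-\delta$,*

$$\|v-f_{\tilde\alpha}\|_n\le\inf_{\alpha\in\mathbb R^d}\sqrt{\frac{\|v-f_\alpha\|_n^2+2\lambda\|\alpha\|_1}{1-\gamma^2}}+\frac\eta{1-\gamma}.$$

**Remark 1. (Dependence on the horizon)** Take $k=1$ and $\lambda=2\tau_d$, and assume $N\ge\log(2/\delta)$. The estimation error is then at most of order

$$(1-\gamma)^{-3/4}\sqrt{\gamma R_{\max}L\|\alpha\|_1}\,\big(\log(2d/\delta)/n\big)^{1/4}.$$

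Theorem 1 of Ghavamzadeh et al. (2011) has $(1-\gamma)^{-3/2}$ in place of $(1-\gamma)^{-3/4}$. Neither result restricts the Gram matrix.

The proof rests on two lemmas. The first shows that, although a single $\xi_t$ may be of order $V_{\max}$, the noise behaves on average as if its variance were at most $\sigma^2$. This is a pathwise form of the total variance argument used in tabular problems (Lattimore & Hutter, 2012; Azar et al., 2013). For $t<n$, let

$$\sigma_t^2=\mathbb E_t\xi_t^2,\qquad w_t=\tfrac13\xi_t^2+\tfrac23\sigma_t^2.$$

Since $|\xi_t|\le2B$ and $\sigma_t\le B$, we have $w_t\le2B^2$.

**Lemma 2.** *Let $\sqrt W=\sigma\sqrt n+B\big(1+\sqrt{18\log(2/\delta)}\big)$. The event $\mathcal E=\{\sum_{t<n}w_t\le W\}$ has probability at least $1-\delta/2$. Moreover, $L(\sqrt W+B)\le n\tau$.*

*Proof of Lemma 2.* Let $y_t=\gamma v_t$ and $\bar y_t=\mathbb E_ty_{t+1}=v_t-r_t$, so that $\xi_t=y_{t+1}-\bar y_t$. Completing the square gives

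$$y_t^2-\bar y_t^2=\frac{\gamma^2r_t^2}{1-\gamma^2}-(1-\gamma^2)\Big(v_t-\frac{r_t}{1-\gamma^2}\Big)^2\le\sigma^2.$$

Set $D_t=w_t-y_{t+1}^2+\bar y_t^2$. Then $\mathbb E_tD_t=0$ and $w_t\le D_t+y_{t+1}^2-y_t^2+\sigma^2$. Summing over $t$,

$$\sum_{t<n}w_t\le n\sigma^2+B^2+\sum_{t<n}D_t.\tag{4}$$

Given the past, $D_t$ is a function of $y_{t+1}\in[-B,B]$ with derivative $-(4y_{t+1}+2\bar y_t)/3$, so it is $2B$-Lipschitz. Hence $|D_t|\le4B^2$ and $\mathbb E_tD_t^2\le4B^2\sigma_t^2$.

Fix $\beta\in(0,1)$ and let $\theta=2\beta/(9B^2)$. Since $e^x\le1+x+\frac34x^2$ for $x\le1$, we have $\mathbb E_te^{\theta D_t}\le e^{3\theta^2B^2\sigma_t^2}$. By Markov's inequality and $\sigma_t^2\le\frac32w_t$, with probability at least $1-\delta/2$,

$$\sum_{t<n}D_t\le\beta\sum_{t<n}w_t+\frac{A'}\beta,\qquad A'=\tfrac92B^2\log(2/\delta).$$

With $A=n\sigma^2+B^2$, Eq. 4 gives $\sum w_t\le\frac{A+A'}{1-\beta}+\frac{A'}\beta$. The best $\beta$ is deterministic and yields $(\sqrt{A+A'}+\sqrt{A'})^2\le W$.

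The last claim follows from $B\le\sigma\sqrt{2n/N}$ and $\sqrt2\,(2/\sqrt{\log2}+\sqrt{18})\le10$. ∎

The second lemma replaces the union bound over the features. It combines the supermartingale of Delyon (2009) with random rounding to a weighted lattice, a device from the information-theoretic analysis of $\ell_1$ penalties (Barron et al., 2008; Chatterjee & Barron, 2014).

**Lemma 3.** *Let $1\le s\le d$, and let $S$ be a deterministic, possibly empty, set with $|S|\le s$. With probability at least $1-\delta$, for all $u\in\mathbb R^d$,*

$$\langle\xi,f_u\rangle_n\le\tau_s\|u_S\|_1+\tau_d\|u_{S^c}\|_1+\eta\|f_u\|_n.$$

*Proof of Lemma 3.*

**Step 1:** For all real $x$, we have $e^{x-x^2/6}\le1+x+x^2/3$. Indeed, $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$, and its derivative $x^3/(9+9x+3x^2)$ has the sign of $x$. Applying this to $x=\xi_tf_u(X_t)$ and conditioning successively, we obtain for every fixed $u$

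$$\mathbb E\Lambda(u)\le1,\qquad\Lambda(u)=\exp\sum_{t<n}\Big(\xi_tf_u(X_t)-\tfrac12w_tf_u(X_t)^2\Big).\tag{5}$$

**Step 2:** Let $1/q_j=2+16s/(\delta k)$ for $j\in S$, and $1/q_j=2+16d/(\delta k)$ otherwise. Set $\ell_j=\sqrt{2\log(1/q_j)}\ge1$ and $h_j=\ell_j/(L\sqrt W)$. For $z\in\mathbb Z^d$, let $u(z)=(h_jz_j)_j$ and $\pi(z)=\prod_jq_j^{|z_j|}$. Then

$$\sum_{z\ne0}\pi(z)=\prod_j\frac{1+q_j}{1-q_j}-1\le e^{\delta k/4}-1\le\frac\delta2\big(e^{k/2}-1\big)\le\frac\delta2e^{k-1}.$$

Here we used convexity and $1+e^{k-1}\ge2e^{(k-1)/2}\ge e^{k/2}$. We apply Markov's inequality to $\sum_{z\ne0}\pi(z)\Lambda(u(z))$. With probability at least $1-\delta/2$,

$$\log\Lambda(u(z))\le\tfrac12\sum_j\ell_j^2|z_j|+k-1\qquad\text{for all }z\in\mathbb Z^d,\tag{6}$$

the case $z=0$ being trivial.

**Step 3:** Fix a trajectory on which Eq. 6 and $\mathcal E$ hold, and let $u\in\mathbb R^d$. Round the numbers $u_j/h_j$ independently and without bias to neighboring integers $z_j$. Then $\mathbb E|z_j|=|u_j|/h_j$ and $\mathrm{Var}(h_jz_j)\le h_j|u_j|$. Consequently,

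$$\mathbb Ef_{u(z)}(X_t)^2\le f_u(X_t)^2+L^2\sum_jh_j|u_j|.$$

Averaging Eq. 6 over the rounding gives

$$\sum_{t<n}\xi_tf_u(X_t)\le\tfrac12\sum_{t<n}w_tf_u(X_t)^2+\sum_j\Big(\frac{WL^2h_j}2+\frac{\ell_j^2}{2h_j}\Big)|u_j|+k-1.$$

The first term on the right is at most $nB^2\|f_u\|_n^2$, and the coefficient of $|u_j|$ equals $L\sqrt W\ell_j$. We now replace $u$ with $cu$, divide by $c$, and take the infimum over $c>0$:

$$\sum_{t<n}\xi_tf_u(X_t)\le L\sqrt W\sum_j\ell_j|u_j|+2B\sqrt{(k-1)n}\,\|f_u\|_n.$$

Finally, $|\xi_nf_u(X_n)|\le BL\sum_j\ell_j|u_j|$. The claim follows from $L(\sqrt W+B)\le n\tau$. ∎

*Proof of Theorem 1.* Lemma 3 with $S=\emptyset$ gives $\langle\xi,f_\Delta\rangle_n\le\frac\lambda2(\|\alpha\|_1+\|\tilde\alpha\|_1)+\eta\|f_\Delta\|_n$ for all $\alpha$. Thus Lemma 1 applies with $c_1=\eta$ and $c_2=\lambda\|\alpha\|_1$. ∎

### 4.2. Sparsity Oracle Inequality

We now state our improvement of Eq. 1. Write

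$$\mathcal A(\alpha,S)=\sqrt{\frac{\|v-f_\alpha\|_n^2+2\lambda\|\alpha_{S^c}\|_1}{1-\gamma^2}}.$$

This equals $\|v-f_\alpha\|_n/\sqrt{1-\gamma^2}$ when $\alpha$ is supported on $S$.

**Theorem 2.**

*(a) Let $\lambda=4\tau_d$. With probability at least $1-\delta$, for all $\alpha\in\mathbb R^d$ and all nonempty $S$,*

$$\|v-f_{\tilde\alpha}\|_n\le\mathcal A(\alpha,S)+\frac1{1-\gamma}\Big(\frac{3\tau_d\sqrt{|S|}}{\psi(3,S)}+\eta\Big).$$

*(b) Fix $K>1$ and a deterministic set $S$ of size $s\ge1$, and let $\lambda=2(K\tau_d+\tau_s)/(K-1)$. With probability at least $1-\delta$, for all $\alpha\in\mathbb R^d$,*

$$\|v-f_{\tilde\alpha}\|_n\le\mathcal A(\alpha,S)+\frac1{1-\gamma}\Big(\frac K{K-1}\,\frac{(\tau_d+\tau_s)\sqrt s}{\psi(K,S)}+\eta\Big).$$

**Remark 2. (Comparison with Eq. 1)** With $k=1$, part (a) needs no knowledge of $s$. For every $s$-sparse $\alpha$, it gives

$$\|v-f_{\tilde\alpha}\|_n\le\frac1{\sqrt{1-\gamma^2}}\Big[\|v-f_\alpha\|_n+\frac{3\gamma V_{\max}L\sqrt s}\psi\sqrt{\frac{2\log(18d/\delta)}n}\Big(1+10\sqrt{\frac{\log(2/\delta)}N}\Big)\Big],$$

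with the same $\psi$ as in Eq. 1. When $N\ge\log(2/\delta)$, both terms gain a factor of order $\sqrt{1-\gamma}$. For a given estimation error, the sample size therefore scales as $(1-\gamma)^{-3}$ instead of $(1-\gamma)^{-4}$.

**Remark 3. (The logarithm and the constant)** Take $k=1+(1-\gamma)s$ and let $H=\min\{s,(1-\gamma)^{-1}\}$. Then

$$\eta\le3\sigma\sqrt{\frac sn},\qquad\tau_d\le\tau\sqrt{2\log\frac{18Hd}{\delta s}},\qquad\tau_s\le\tau\sqrt{2\log\frac{18H}\delta}.$$

For fixed $\gamma$ and $\delta$, the compatibility condition alone thus yields $\log(d/s)$ in place of $\log d$. If also $d/s\to\infty$ and $n\to\infty$, the estimation error in part (b) is at most $(1+o(1))\frac K{K-1}\frac L{\psi(K,S)}\rho_*+o(\rho_*)$.

The next result removes $H$ under a restricted eigenvalue condition, which makes the constant uniform in $\gamma$. It is meant for fixed $\delta$ and large $d/s$. The proof separates the large noise correlations from the others, as in Sun & Zhang (2013) and Bellec (2018).

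**Theorem 3.** *Fix $\varepsilon>0$ and a deterministic set $S$ with $|S|\le s<d$. Let $\ell=\sqrt{2\log(d/s)}$, assume $\varepsilon\ell\ge4/\sqrt\delta$, and let $\lambda=2(1+\varepsilon)\tau\ell$. With probability at least $1-\delta$, for all $\alpha$ supported on $S$,*

$$\|v-f_{\tilde\alpha}\|_n\le\frac{\|v-f_\alpha\|_n}{\sqrt{1-\gamma^2}}+\frac{(1+2\varepsilon)\,\tau\sqrt{2s\log(d/s)}}{(1-\gamma)\,\kappa(3+1/\varepsilon,s)}.$$

*Proof of Theorem 2.* For (a), set $K=3$ and $\tau'=\tau_d$, and use Lemma 3 with the empty set, so that the event does not depend on $S$. For (b), set $\tau'=\tau_s$ and use Lemma 3 with $S$. In both cases,

$$\frac\lambda2-\tau_d=\frac{\tau_d+\tau'}{K-1},\qquad\frac\lambda2+\tau'=K\,\frac{\tau_d+\tau'}{K-1}.$$

The triangle inequality gives

$$\|\alpha\|_1-\|\tilde\alpha\|_1\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1+2\|\alpha_{S^c}\|_1,\tag{7}$$

and therefore

$$\Gamma\le\frac{\tau_d+\tau'}{K-1}\big(K\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big)+\eta\|f_\Delta\|_n+\lambda\|\alpha_{S^c}\|_1.$$

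If the term in parentheses is positive, then $\Delta$ lies in the cone defining $\psi(K,S)$. In all cases, this term is thus at most $K\sqrt{|S|}\,\|f_\Delta\|_n/\psi(K,S)$. Lemma 1 concludes the proof. ∎

*Proof of Theorem 3.* Let $Z_j=\langle\xi,\varphi_j\rangle_n$. For all $y\ge0$,

$$\mathbb P(|Z_j|>\tau y,\ \mathcal E)\le2e^{-y^2/2}.$$

This is trivial for $y<1$. For $y\ge1$, the inequality $|Z_j|>\tau y$ implies $|\sum_{t<n}\xi_t\varphi_j(X_t)|>yL\sqrt W$, and we apply Markov's inequality to Eq. 5 with $u=\pm ye_j/(L\sqrt W)$.

Integrating the tail gives $\mathbb E[(|Z_j|-\tau y)_+^2\mathbb I_{\mathcal E}]\le4\tau^2e^{-y^2/2}$. Hence the quantity

$$Y=\sum_{j\in S}Z_j^2+\sum_{j\notin S}(|Z_j|-\tau\ell)_+^2$$

satisfies $\mathbb E[Y\mathbb I_{\mathcal E}]\le8s\tau^2$. With probability at least $1-\delta$, we thus have $Y\le16s\tau^2/\delta\le\varepsilon^2\tau^2\ell^2s$.

On this event, the Cauchy–Schwarz inequality gives $\langle\xi,f_\Delta\rangle_n\le\tau\ell\|\Delta_{S^c}\|_1+\varepsilon\tau\ell\sqrt s\|\Delta\|_2$. With Eq. 7, we obtain

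$$\Gamma\le\tau\ell\big((1+2\varepsilon)\sqrt s\|\Delta\|_2-\varepsilon\|\Delta_{S^c}\|_1\big).$$

If the right-hand side is positive, then $\|\Delta\|_1\le(3+1/\varepsilon)\sqrt s\|\Delta\|_2$. So Lemma 1 applies in all cases, with $c_1=(1+2\varepsilon)\tau\ell\sqrt s/\kappa(3+1/\varepsilon,s)$ and $c_2=0$. ∎

## 5. Lower Bounds

### 5.1. Approximation Error

**Proposition 1.** *For every $\gamma\in(0,1)$, there are a deterministic cycle of length $p$ and a single feature such that, for all $\lambda\ge0$ and all multiples $n$ of $p$,*

$$\|v-f_{\tilde\alpha}\|_n=\frac{\min_\alpha\|v-f_\alpha\|_n}{\sqrt{1-\gamma^2}}>0.$$

*Both sides, the minimizer, and the constant $\psi(3,\{1\})>0$ do not depend on $n$.*

Estimation errors vanish as $n$ grows, so no choice of $\lambda$ gives Lasso-TD a smaller approximation factor. Related tightness results for unpenalized projected equations appear in Mou et al. (2020).

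*Proof.* Take an integer $p\ge1+(1-\gamma)^{-1}$ and the cycle $x\mapsto x+1$ modulo $p$. Set $V(1)=0$, $V(2)=1$, and $V(3)=\dots=V(p)=c$. The ratio $\sum_xV(x)V(x+1)/\sum_xV(x)^2$ is $0$ at $c=0$ and $(p-2)/(p-1)\ge\gamma$ at $c=1$. Choose $c\in[0,1]$ so that it equals $\gamma$.

Let $R(x)=V(x)-\gamma V(x+1)$ and $\varphi(x)=V(x+1)$. Then $\|\varphi\|_n=\|v\|_n$ and $\langle v,\varphi\rangle_n=\gamma\|v\|_n^2$, so $\langle r,\varphi\rangle_n=0$. Hence $\tilde\alpha=0$ solves Eq. 3, while $\min_\alpha\|v-\alpha\varphi\|_n^2=(1-\gamma^2)\|v\|_n^2$. ∎

### 5.2. Estimation Error

In this section $R_{\max}=L=1$. An estimator is any possibly randomized map from the trajectory to a vector $\hat v\in\mathbb R^n$. It may use the reward function and the features.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and $K\ge1$, there is a constant $C=C(\varepsilon,K)$ with the following property. Let $\gamma\in(0,1)$, $s\ge2$, $d\ge Cs$, and $N\ge Cs^2\log d$. There is a finite family of chains, with common rewards, features, and initial distribution, such that:*

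*(i) Each value function equals $f_\alpha$ for some $\alpha$ with $\|\alpha\|_0=s$ and $\|\alpha\|_1\le2V_{\max}$.*

*(ii) For each chain, $\kappa(K,s)\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

*(iii) For every estimator, there is a chain in the family on which, with probability at least $1-\varepsilon$,*

$$\|\hat v-v\|_n\ge(1-\varepsilon)\frac\sigma{1-\gamma}\sqrt{\frac{2(s-1)\log(d/s)}n}.$$

**Corollary 1.** *Let $\varepsilon\in(0,1/2)$. Consider the problems whose value function is $s$-sparse and for which $\kappa(3+1/\varepsilon,s)\ge1-\varepsilon$ with probability at least $1-\varepsilon$. Suppose that $s$, $d/s$, and $N/(s^2\log d)$ exceed a constant depending only on $\varepsilon$. Then:*

- *Lasso-TD, tuned as in Theorem 3 with $\delta=\varepsilon$, has error at most $(1+7\varepsilon)\rho_*$ with probability at least $1-2\varepsilon$ on every such problem.*
- *Every estimator has error at least $(1-2\varepsilon)\rho_*$ with probability at least $1-\varepsilon$ on some such problem.*

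The corollary follows from Theorems 3 and 4 with $K=3+1/\varepsilon$, since $(1+2\varepsilon)/(1-\varepsilon)\le1+6\varepsilon$. Its regime allows $d\gg n$.

**Remark 4. (Optimality of the $\ell_1$ bound)** Fix $\varepsilon$, $K$, and $\delta$, and let $\gamma\ge1/2$ and $4C\log d\le N\le d$. With $s=\lfloor\sqrt{N/(C\log d)}\rfloor$, we have $d/s\ge\sqrt d$. Theorem 4 then gives a lower bound of order $V_{\max}(\log d/N)^{1/4}$ over the ball $\|\alpha\|_1\le2V_{\max}$. Theorem 1 with $k=1$ and $\lambda=2\tau_d$ matches it up to a constant.

To prove Theorem 4, we perturb a two-state chain whose noise variance is exactly $\sigma^2$. The perturbation varies slowly compared with the horizon. Its support is drawn from the block prior that is standard for sparse Gaussian means (see, e.g., Su & Candès, 2016).

*Proof of Theorem 4.* Let $\zeta\in(0,1/10)$ be small in terms of $\varepsilon$ and $K$, and let $C$ be large in terms of $\zeta$ and $\varepsilon$. Set

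$$c_0=\zeta^2/72,\qquad\mu=c_0/s,\qquad m=s-1,\qquad p=\lfloor d/s\rfloor.$$

**Step 1 (features):** The states are pairs $(t,b)\in\mathbb N\times\{-1,1\}$. The reward and the last feature $\varphi_d$ both equal $b$. The other features depend only on $t$.

Divide time into $M=\lfloor n/T\rfloor$ epochs of length $T=\lceil4/(\zeta^2(1-\gamma))\rceil$. Since $M\ge\zeta^2N/5-1$, we have $M\ge\max\{1/\zeta,4\mu^{-2}\log d\}$ for large $C$. By Hoeffding's inequality and a union bound, there are signs $z_{ej}$ such that $|\frac1M\sum_{e=1}^Mz_{ej}z_{ej'}|\le\mu$ for all $j\ne j'$.

For $j<d$, $e\le M$, and $1\le i\le T$, define

$$\varphi_j((e-1)T+i)=z_{ej}h(i),\qquad h(i)=\min\{1,\ \zeta(1-\gamma)(i-1),\ \zeta(1-\gamma)(T-i)\},$$

and let $\varphi_j(t)=0$ for $t>MT$. Since $h$ vanishes at both ends of an epoch, for all $t$ we have

$$|\varphi_j(t)-\gamma\varphi_j(t+1)|\le(1+\zeta)(1-\gamma).\tag{8}$$

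At most $\zeta T$ indices have $h(i)<1$, and $MT\ge(1-\zeta)n$. Hence, for $u$ supported on $\{1,\dots,d-1\}$,

$$(1-\zeta)^2\|u\|_2^2-\mu\|u\|_1^2\le\|f_u\|_n^2\le\|u\|_2^2+\mu\|u\|_1^2.\tag{9}$$

**Step 2 (chains):** Take $m$ disjoint blocks of size $p$ in $\{1,\dots,d-1\}$. For each choice of one index $J_i$ per block, let

$$\theta=a\sum_{i=1}^me_{J_i},\qquad a=\frac{(1-\zeta)^2}{1+\zeta}\,\frac\sigma{1-\gamma}\sqrt{\frac{2\log p}n}.$$

The chain $\mathbb P_\theta$ starts at $(1,b_1)$ with $b_1$ uniform. It moves from $(t,b)$ to $(t+1,b')$ with probability

$$\frac{1+b'(\gamma b+g_\theta(t))}2,\qquad g_\theta(t)=\frac{1-\gamma^2}\gamma\big(f_\theta(t)-\gamma f_\theta(t+1)\big).$$

By Eq. 8, each nonzero coordinate of $\theta$ contributes to $g_\theta(t)$ at most

$$\omega=(1-\zeta)^2\sqrt{2(1-\gamma^2)(\log p)/n}$$

in absolute value. For large $C$, we have $m\omega\le\zeta(1-\gamma)$. Every transition probability thus lies between $1-\zeta$ and $1+\zeta$ times $(1+\gamma bb')/2$, and the chain is well defined. The same holds for $\theta^{-i}=\theta-ae_{J_i}$.

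Substitution in the Bellman equation shows that

$$V(t,b)=\frac b{1-\gamma^2}+f_\theta(t).$$

Since $am\le V_{\max}\sqrt{2/C}$, this proves (i).

**Step 3 (restricted eigenvalue):** Let $\nu_1=b_1$ and $\nu_{t+1}=b_{t+1}-\gamma b_t-g_\theta(t)$. Then $b_t=\bar b_t+\sum_{i\le t}\gamma^{t-i}\nu_i$, where $\bar b_t$ is deterministic and $|\bar b_t|\le\zeta$. The $\nu_i$ are martingale differences bounded by $2$, with conditional variance at most $3(1-\gamma)$ for $i\ge2$.

For $j<d$, the quantity $\langle b-\bar b,\varphi_j\rangle_n$ is a sum of the $\nu_i$ with deterministic weights bounded by $1/N$. Its increments are therefore bounded by $c=2/N$, and its total conditional variance by $w=4/N$. Freedman's inequality (1975) gives

$$\mathbb P_\theta\big(|\langle b-\bar b,\varphi_j\rangle_n|>\mu\big)\le2e^{-\mu^2/(2w+2c\mu/3)}\le2e^{-N\mu^2/10}.$$

For large $C$, none of these $d-1$ events occurs, with probability at least $1-\varepsilon$. In that case, writing $u=(u',u_d)$ and using Eq. 9,

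$$\|f_u\|_n^2\ge(1-\zeta)\big(u_d^2+\|f_{u'}\|_n^2\big)-2\mu|u_d|\|u'\|_1\ge(1-3\zeta)\|u\|_2^2-\mu\|u\|_1^2.$$

Hence $\kappa(K,s)^2\ge1-3\zeta-c_0K^2$, which proves (ii) for small $\zeta$.

**Step 4 (change of measure):** Consider one transition. Let $\pi$ and $\pi'$ be the probabilities of $b'=1$ under $\theta$ and $\theta^{-i}$. Then $|\pi-\pi'|\le\omega/2$, and every $y$ between them satisfies

$$(1-\zeta)^2\le\frac{4y(1-y)}{1-\gamma^2}\le(1+\zeta)^2.$$

Under $\mathbb P_\theta$, the log-likelihood ratio of this transition has conditional mean and variance

$$\int_{\pi'}^\pi\frac{\pi-y}{y(1-y)}\,dy\le\frac{(1-\zeta)^2\log p}n,\qquad\pi(1-\pi)\Big(\int_{\pi'}^\pi\frac{dy}{y(1-y)}\Big)^2\le\frac{3\log p}n.$$

We apply Chebyshev's inequality to the martingale part of the log-likelihood ratio of the trajectory. It shows that this ratio exceeds $(1-\zeta)\log p$ with probability at most $4/(\zeta^2\log p)$. Thus, for every event $E$,

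$$\mathbb P_\theta(E)\le p^{1-\zeta}\,\mathbb P_{\theta^{-i}}(E)+\frac4{\zeta^2\log p}.\tag{10}$$

**Step 5 (from prediction to selection):** Given an estimator, let

$$\hat f=\hat v-\frac b{1-\gamma^2},\qquad\chi_j=\langle\hat f,\varphi_j\rangle_n,\qquad\widehat J=\{j<d:\chi_j\ge\zeta a/2\}.$$

These are computed without knowing $\theta$. Say that the estimator *succeeds* if $\|\hat v-v\|_n^2=\|\hat f-f_\theta\|_n^2\le(1-5\zeta)a^2m$.

By Eq. 9, $(1-3\zeta)a^2m\le\|f_\theta\|_n^2\le2a^2m$. Success therefore implies $\|\hat f\|_n^2\le9a^2m$ and

$$\sum_i\chi_{J_i}\ge\frac{\|f_\theta\|_n^2-\|\hat f-f_\theta\|_n^2}{2a}\ge\zeta am.\tag{11}$$

By Eq. 9 again, the Gram matrix of any $U\subseteq\{1,\dots,d-1\}$ has norm at most $1+\mu|U|$. So on success,

$$\sum_{j\in U}\chi_j^2\le9(1+\mu|U|)a^2m.\tag{12}$$

Taking $U=\widehat J$ and using $9\mu m\le\zeta^2/8$, we obtain $|\widehat J|\le m/c_0$.

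Next, let $U$ be the set of true indices $J_i$ that lie in $\widehat J$. Eq. 11 gives $\sum_{j\in U}\chi_j\ge\zeta am/2$, while Eq. 12 bounds the same sum by $\sqrt{18|U|a^2m}$. Hence $|U|\ge c_0m$.

Let $E_{ij}$ be the event that $j\in\widehat J$ and block $i$ contains at most $2/c_0^2$ elements of $\widehat J$. On success, at most $c_0m/2$ blocks exceed this size. Hence at least $c_0m/2$ of the events $E_{iJ_i}$ occur.

**Step 6 (conclusion):** Draw the $J_i$ independently and uniformly. The law $\mathbb P_{\theta^{-i}}$ does not depend on $J_i$, and at most $2/c_0^2$ of the events $E_{ij}$ with $j$ in block $i$ can occur together. Averaging Eq. 10 over $J_i$ gives

$$\mathbb E_J\mathbb P_\theta(E_{iJ_i})\le\frac{2p^{-\zeta}}{c_0^2}+\frac4{\zeta^2\log p}.$$

By Step 5 and Markov's inequality, the average probability of success is at most $2/c_0$ times this quantity, which is below $\varepsilon$ for large $C$.

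So for some $\theta$, we have $\|\hat v-v\|_n>\sqrt{1-5\zeta}\,a\sqrt m$ with probability at least $1-\varepsilon$. Since $\log p\ge(1-\zeta)\log(d/s)$ for large $C$, claim (iii) follows for small $\zeta$. ∎

## 6. Conclusions

We sharpened the two oracle inequalities for Lasso-TD without adding assumptions. The approximation factor $(1-\gamma^2)^{-1/2}$ is exact for this algorithm. For sparse value functions and well-conditioned features, in the regime of Corollary 1, no estimator improves asymptotically on its error $\rho_*$, even by a constant factor.

Several questions are left open:

1. Our lower bounds do not address the dependence on $\delta$ or on a small $\psi$, nor the regime $(1-\gamma)n\ll s^2\log d$.
2. The choices of $\lambda$ that give $\log(d/s)$ use the value of $s$. Under compatibility alone, they also leave the factor $H$ of Remark 3 inside the logarithm.
3. All our bounds concern the visited states, and we have not studied the error under the stationary distribution.

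## References

- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Barron, A., Huang, C., Li, J., and Luo, X. The MDL principle, penalized likelihoods, and statistical risk. *Festschrift for Jorma Rissanen*, 2008.
- Bellec, P. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
- Bellec, P., Lecué, G., and Tsybakov, A. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.
- Chatterjee, S. and Barron, A. Information theory of penalized likelihoods and its statistical implications. arXiv:1401.6714, 2014.
- Delyon, B. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 2009.
- Donoho, D. and Johnstone, I. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 1994.
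- Duan, Y. and Wainwright, M. Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.
- Freedman, D. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- Geist, M., Scherrer, B., Lazaric, A., and Ghavamzadeh, M. A Dantzig selector approach to temporal difference learning. *ICML*, 2012.
- Ghavamzadeh, M., Lazaric, A., Munos, R., and Hoffman, M. Finite-sample analysis of Lasso-TD. *ICML*, 2011.
- Hao, B., Duan, Y., Lattimore, T., Szepesvári, C., and Wang, M. Sparse feature selection makes batch reinforcement learning more sample efficient. *ICML*, 2021.
- Johns, J., Painter-Wakefield, C., and Parr, R. Linear complementarity for regularized policy evaluation and improvement. *NIPS*, 2010.
- Koltchinskii, V., Lounici, K., and Tsybakov, A. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.
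- Kolter, J. Z. and Ng, A. Regularization and feature selection in least-squares temporal difference learning. *ICML*, 2009.
- Lattimore, T. and Hutter, M. PAC bounds for discounted MDPs. *ALT*, 2012.
- Lazaric, A., Ghavamzadeh, M., and Munos, R. Finite-sample analysis of LSTD. *ICML*, 2010.
- Mou, W., Pananjady, A., and Wainwright, M. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.
- Pires, B. Á. and Szepesvári, C. Statistical linear estimation with penalized estimators: an application to reinforcement learning. *ICML*, 2012.
- Su, W. and Candès, E. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, 2016.
- Sun, T. and Zhang, C.-H. Sparse matrix inversion with scaled Lasso. *JMLR*, 2013.
- van de Geer, S. and Bühlmann, P. On the conditions used to prove oracle results for the Lasso. *Electron. J. Statist.*, 2009.
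- Zhao, T., Shi, C., Qi, Z., and Wang, L. Sparse additive off-policy evaluation for reinforcement learning with potentially limited number of trajectories. arXiv:2608.22595, 2026.
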